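# SHARP LIMITS OF THE ORDER INTERVAL TEST FOR NONLINEAR SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

The order interval test uses two endpoint evaluations in place of interval arithmetic. We determine the worst-case cost of this replacement for systems of $n$ equations whose slopes lie in $[I-\Delta,I+\Delta]$. Let $\rho$ be the spectral radius of $\Delta$. The Krawczyk–Moore test applies for $\rho<1$, with convergence factor $\rho$. We give a preconditioner for which the order interval test applies for $\rho<1/2$, with convergence factor at most $2\rho$. Neither constant can be improved uniformly in $n$, even by arbitrary linear changes of both equations and unknowns. The whole range $\rho<1$ is recovered by ordering the space with a polyhedral cone. For this, $2n-2$ facets suffice and at least $2n-6\sqrt n-8$ are necessary.

## 1. Introduction

We wish to verify that a nonlinear system

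$$f(x)=0,\qquad f:R^n\to R^n, \tag{1}$$

has a solution in a box $X=[\underline x,\bar x]$. The tests of Moore [2] and Qi [3] do this with Krawczyk's operator [4] and interval arithmetic. Li [1] proposed to make $Nx=x-Pf(x)$ isotone by a suitable choice of $P$, so that only $N\underline x$ and $N\bar x$ have to be computed. We ask how much of the power of the interval tests can be kept in this way.

The interval tests start from an inequality

$$|f(x)-f(y)-(x-y)|\le\Delta|x-y|,\qquad \Delta\ge0, \tag{2}$$

obtained by multiplying the system by an approximate inverse of its Jacobian. We assume (2) on all of $R^n$. If it holds only on a box, $f$ can be extended as $x+f(\pi x)-\pi x$, where $\pi$ is the projection onto the box. Let $\rho$ be the spectral radius of $\Delta$. If $\rho<1$, then Moore's test succeeds on suitable boxes, and a step of Krawczyk's method multiplies the width by at most $\Delta$.

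In [1], as in the monotone theory of [5, Chapter 13], $P$ is a nonnegative subinverse. We allow any $P$, and also any substitution $x=Qy$. For preconditioning into an interval H-matrix, the midpoint inverse is known to be optimal among left factors, and a right factor can enlarge the range [6, 7]. For isotonicity, the closest result known to us is a sufficient condition, from the theory of interval observers, for a change of coordinates to make a family of matrices nonnegative off the diagonal [8]. We know of no earlier lower bound that covers all $P$ and $Q$.

Section 2 extends the order interval test to every system (2) with $\rho<1/2$. Section 3 contains the main result: as $n\to\infty$, no $P$ and $Q$ improve on the threshold $1/2$ or on the factor $2\rho$. The corresponding threshold for the error estimate of [1, Theorem 2.2] is $1/3$. Section 4 finds, up to $O(\sqrt n)$, how many facets an ordering cone needs in order to reach all $\rho<1$. We do not determine the exact threshold for each fixed $n$, or for intermediate numbers of facets.

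We use the following notation. Inequalities and absolute values are componentwise, $e=(1,\dots,1)^T$, $r(M)$ is the spectral radius of $M$, and $W(X)=\bar x-\underline x$.

A *cone* $K$ is always polyhedral and pointed, with interior points. We write $x\le_Ky$ for $y-x\in K$, and we put

$$X=[\underline x,\bar x]=\{x:\underline x\le_Kx\le_K\bar x\},\qquad NX=[N\underline x,N\bar x].$$

The cone is *simplicial* if $K=QR^n_+$ with $Q$ nonsingular. Using such a cone is the same as substituting $x=Qy$ and using boxes.

We say that $X$ *passes the test* for $P$ and $K$ if $P$ is nonsingular, $X$ has interior points, $N$ is isotone on $X$ with respect to $\le_K$, and $NX\subset X$. The iterates of the two endpoints then converge monotonically to solutions of (1) in $X$, as in [1, Theorem 2.1].

## 2. The Order Interval Test for $\rho<1/2$

To find an order interval that passes the test, we borrow the inflation device of verified computation [9].

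**Algorithm 2.1.** Choose $z\in R^n$ and $u\in\operatorname{int}K$, and put $X^0=[z-u,z+u]$. For $k=0,1,\dots$, stop if $NX^k\subset X^k$. Otherwise put $X^{k+1}=[N\underline x^k-u,\ N\bar x^k+u]$.

**Lemma 2.1.** *Let $P$ be nonsingular. Suppose that $N$ is isotone on $R^n$ with respect to $\le_K$ and is a contraction in some norm. Then Algorithm 2.1 stops at an order interval that passes the test.*

*Proof.* By induction $\bar x^k-\underline x^k\ge_K2u$, so $X^k$ has interior points. If the algorithm did not stop, the endpoints would converge to the fixed points of $N-u$ and $N+u$. Then $\bar x^k-N\bar x^k$ and $N\underline x^k-\underline x^k$ would tend to $u$. Both would lie in $K$ for large $k$, which is the stopping condition. ∎

**Theorem 2.1.** *Let (2) hold with $\rho<1/2$. Take $K=R^n_+$ and*

$$S=\Delta(I-\Delta)^{-1},\qquad P=I-S=(I-2\Delta)(I-\Delta)^{-1}. \tag{3}$$

*Then $P$ is nonsingular, and the following hold.*

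(i) $0\le Nx-Ny\le2S(x-y)$ *whenever* $y\le x$.

(ii) *For any box $X^0$, the boxes $X^{k+1}=X^k\cap NX^k$ contain every solution in $X^0$. As long as they are nonempty,*

$$W(X^k)\le(2\Delta)^kP^{-1}W(X^0). \tag{4}$$

(iii) *Algorithm 2.1 stops at a box that passes the test.*

*Proof.* We have $S=\Delta+\Delta^2+\cdots\ge0$ and $r(S)=\rho/(1-\rho)<1$. Hence $P^{-1}=I+S+S^2+\cdots\ge I$.

Let $h=x-y\ge0$, and write $f(x)-f(y)=h+d$ with $|d|\le\Delta h$. Then

$$Nx-Ny=Sh-Pd,\qquad |Pd|\le(I+S)\Delta h=Sh.$$

This proves (i). In particular $NX$ contains every solution in $X$.

Since $(I-2\Delta)P^{-1}=I-\Delta$, we also have

$$P^{-1}(Nx-Ny)=P^{-1}h-h-d\le(P^{-1}-I+\Delta)h=2\Delta P^{-1}h. \tag{5}$$

Thus $P^{-1}W(X^{k+1})\le2\Delta P^{-1}W(X^k)$. Now (4) follows from $P^{-1}\ge I$.

For arbitrary $x,y$, isotonicity gives $|Nx-Ny|\le N\max(x,y)-N\min(x,y)$. Hence, by (5),

$$P^{-1}|Nx-Ny|\le2\Delta P^{-1}|x-y|.$$

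Choose $w>0$ and $\gamma<1$ with $2\Delta w\le\gamma w$. Then $N$ is a contraction in the norm $\max_i(P^{-1}|x|)_i/w_i$, and Lemma 2.1 gives (iii). ∎

**Remark 2.1.** The estimate of [1, Theorem 2.2] uses a matrix $R$ with $Nx-Ny\le R(x-y)$ for $y\le x$, and its convergence factor $\beta$ is at least $r(R)$. By (i) we may take $R=2S$, for which $r(R)=2\rho/(1-\rho)$. This is less than $1$ only for $\rho<1/3$, whereas (4) gives convergence for all $\rho<1/2$.

**Example.** Let $f(x)=(x_1+\frac14\cos x_2,\ x_2-\frac14\cos x_1)^T$ and $X^0=[-e,e]$. The derivative $\partial f_1/\partial x_2$ takes positive values in $X^0$, so no nonnegative nonsingular $P$ makes $N$ isotone there. Formula (3) gives

$$\Delta=\frac14\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad P=\frac1{15}\begin{pmatrix}14&-4\\-4&14\end{pmatrix}.$$

With $c=\frac14\cos1$ we find $15Pf(\pm e)=(\pm10+18c,\ \pm10-18c)^T$. Hence $X^0$ passes the test, and (4) gives $W(X^k)\le3\cdot2^{-k}e$.

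## 3. A Lower Bound for All Linear Changes of Equations and Unknowns

Let $n\ge2$ and $0<\rho<1$. Put

$$\delta=\frac\rho n,\qquad \mathcal A=\{A:|A-I|\le\delta ee^T\},\qquad \varepsilon_n=\frac{1+2\ln n}{n}.$$

The matrix $\Delta=\delta ee^T$ has spectral radius $\rho$.

We need an inequality of Schinzel [10]. Write $a^\pm=\max(\pm a,0)$. Then every real square matrix $M$ satisfies

$$|\det M|\le\prod_k\max\Big(\sum_iM_{ik}^+,\ \sum_iM_{ik}^-\Big). \tag{6}$$

**Lemma 3.1.** *For every real $m\times m$ matrix $M$ there is $\tau\in[-1,1]^m$ such that*

$$\prod_{i=1}^m\frac{(|M|e+M\tau)_i}{2}\ge|\det M|.$$

*Proof.* All the factors are nonnegative, so we may assume that $M$ is nonsingular. Let $\tau$ maximize the product over the cube, and put $x=(|M|e+M\tau)/2$. The product is positive at the origin, so $x>0$.

Let $\hat M_{ik}=M_{ik}/x_i$ and $s_k=\sum_i\hat M_{ik}$. The derivative of the logarithm of the product with respect to $\tau_k$ is $s_k/2$. Maximality therefore gives $\tau_ks_k=|s_k|$. The $k$th factor in (6), applied to $\hat M$, equals

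$$\frac12\Big(\sum_i|\hat M_{ik}|+|s_k|\Big)=\frac12\sum_i\big(|\hat M_{ik}|+\hat M_{ik}\tau_k\big).$$

These $m$ factors have sum $\sum_ix_i/x_i=m$, so their product is at most $1$. Hence $|\det\hat M|\le1$, which is the assertion. ∎

The next lemma is a case of the classical comparison theorem for regular splittings [11].

**Lemma 3.2.** *If $B,H\ge0$ and $r(B+H)<1$, then $r((I-B)^{-1}H)\le r(B+H)$.*

*Proof.* Let $r(B+H)<\lambda<1$, and put $z=(\lambda I-B-H)^{-1}e>0$. Then $Hz\le\lambda z-Bz\le\lambda(I-B)z$. Since $(I-B)^{-1}\ge0$, we get $(I-B)^{-1}Hz\le\lambda z$. So the spectral radius in question is at most $\lambda$. ∎

**Theorem 3.1.** *Let $P,Q$ be real $n\times n$ matrices with $I-PAQ\ge0$ for all $A\in\mathcal A$.*

(i) *There is $A\in\mathcal A$ with*

$$r(I-PAQ)\ge\min\{1,\ 2(1-\varepsilon_n)\rho\}.$$

(ii) *If $R\ge I-PAQ$ for all $A\in\mathcal A$, then*

$$r(R)\ge\min\Big\{1,\ (1-2\varepsilon_n)\frac{2\rho}{1-\rho}\Big\}.$$

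*Proof.* We may assume $r(I-PAQ)<1$ for all $A\in\mathcal A$, since otherwise both statements hold.

Put $u=|P|e$ and $w=|Q|^Te$. As $A$ runs through $\mathcal A$, the $(i,j)$ entry of $P(A-I)Q$ runs through $[-\delta u_iw_j,\ \delta u_iw_j]$. Hence

$$B:=I-PQ-\delta uw^T\ge0,\qquad r(B)\le r(I-PQ)<1.$$

Let $G=(I-B)^{-1}\ge0$, $\tilde P=GP$ and $\tilde u=Gu$. Then

$$|\tilde P|e\le\tilde u,\qquad \tilde PQ=I-\delta\tilde uw^T. \tag{7}$$

The eigenvalues of $\tilde PQ$ are $1$, taken $n-1$ times, and $1-t$, where $t=\delta w^T\tilde u$. The eigenvalues of $I-B$ and of $PQ$ have positive real parts. Therefore $1-t=\det G\,\det(PQ)>0$.

It follows that the principal minors of $\tilde PQ$ of order $n-1$ have sum $1+(n-1)(1-t)>1$. Let $M_{(jk)}$ denote $M$ with row $j$ and column $k$ deleted. By the Cauchy–Binet formula, this sum equals

$$\sum_{j,k}\det\tilde P_{(jk)}\,\det(Q^T)_{(jk)}.$$

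Fix $j,k$ for which the term is at least $n^{-2}$.

Apply Lemma 3.1 to $\tilde P_{(jk)}$ and to $(Q^T)_{(jk)}$. Insert a zero in position $k$ of the two resulting vectors, and call them $\tau$ and $\sigma$, respectively. Define

$$x=\frac{\tilde u+\tilde P\tau}2,\quad x'=\frac{\tilde u-\tilde P\tau}2,\quad y=\frac{w+Q^T\sigma}2,\quad y'=\frac{w-Q^T\sigma}2.$$

By (7) and the definition of $w$, these four vectors are nonnegative, and $\prod_{i\ne j}x_iy_i\ge n^{-2}$. The inequality of the arithmetic and geometric means gives

$$\alpha:=\delta\,y^Tx\ge\delta(n-1)n^{-2/(n-1)}\ge\delta(n-1-2\ln n)=(1-\varepsilon_n)\rho. \tag{8}$$

Now take $A=I-\delta\tau\sigma^T\in\mathcal A$. Then $I-PAQ=B+H$, where

$$H=\delta\big(uw^T+(P\tau)(Q^T\sigma)^T\big)\ge0,\qquad GH=2\delta\,(xy^T+x'y'^T).$$

By Lemma 3.2,

$$1>r(I-PAQ)\ge r(GH)\ge r(2\delta xy^T)=2\alpha. \tag{9}$$

Together with (8), this proves (i).

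For (ii) we may assume $r(R)<1$. Maximizing each entry of $I-PAQ$ over $\mathcal A$ shows that $R\ge B+2\delta uw^T$. So Lemma 3.2 gives $r(R)\ge r(2\delta\tilde uw^T)=2t$.

For the matrix $A$ chosen above, $\tilde PAQ=I-GH$ and $\det A=1-\delta\sigma^T\tau\ge1-\rho$. Taking determinants and using $1-2\alpha>0$, we obtain

$$(1-\rho)(1-t)\le\det(I-GH)=(1-2\alpha)(1-2\delta y'^Tx')-4\delta^2(y^Tx')(y'^Tx)\le1-2\alpha.$$

Thus $t\ge(2\alpha-\rho)/(1-\rho)$, and (8) gives (ii). ∎

**Remark 3.1.** Suppose that $P$ and $Q$ make $y\mapsto y-Pf(Qy)$ isotone for every system (2) with $\Delta=\delta ee^T$. The linear systems $f(x)=Ax$, $A\in\mathcal A$, are among these. For such a system, the iterates of a box $Y$ that passes the test have widths exactly $(I-PAQ)^kW(Y)$. So (i) shows that the factor $2\rho$ in (4) is optimal as $n\to\infty$. Likewise (ii) shows that the factor $2\rho/(1-\rho)$ and the threshold $1/3$ of Remark 2.1 are optimal.

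We next construct a single system on which the test fails even when $P$, $Q$ and $X$ are chosen with full knowledge of $f$.

Enumerate the pairs $(J,s)$, where $J$ is an open interval with rational endpoints and $s\in\{-1,1\}^n$. For each pair in turn, choose a nowhere dense compact subset of $J$ that has positive measure and is disjoint from the sets chosen before. Put $\varphi=s$ on this subset, and put $\varphi=0$ outside all the subsets. Define

$$g(t)=\int_0^t\varphi(\xi)\,d\xi\in R^n,\qquad f_\rho(x)=x+\delta\sum_{j=1}^ng(x_j). \tag{10}$$

Then $f_\rho(0)=0$, and $f_\rho(x)-f_\rho(y)=A(x-y)$ for some $A\in\mathcal A$ depending on $x,y$. So (2) holds with $\Delta=\delta ee^T$. Krawczyk's operator, formed with these slopes, maps each cube $X$ centred at $0$ to $\rho X$.

**Lemma 3.3.** *Let $f=f_\rho$. If some order interval passes the test for $P$ and $K$, then*

$$(I-PA)K\subset K\quad\text{and}\quad r(I-PA)<1\qquad\text{for all }A\in\mathcal A. \tag{11}$$

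*Proof.* We have $g'=\varphi$ almost everywhere. Hence $g'$ takes every value in $\{-1,1\}^n$ in every interval. Consequently each vertex of $\mathcal A$ is the derivative of $f$ at some interior point of $X$. Isotonicity gives $(I-PA)K\subset K$ for the vertices, and convexity extends this to all of $\mathcal A$.

Let $h=\bar x-\underline x\in\operatorname{int}K$, and choose $A_0\in\mathcal A$ with $f(\bar x)-f(\underline x)=A_0h$. From $NX\subset X$ we get $(I-PA_0)h\le_Kh$. Thus $I-PA_0$ maps $[-h,h]$ into itself. This set is a bounded neighbourhood of $0$, so $r(I-PA_0)\le1$.

A matrix that leaves a cone invariant has its spectral radius as an eigenvalue [11, Chapter 1]. Every $PA$ is nonsingular, because $\rho<1$. So $r(I-PA)$ never equals $1$. It is continuous on the connected set $\mathcal A$, and is therefore less than $1$ throughout. ∎

**Theorem 3.2.** *Let $\rho<1$ and $2(1-\varepsilon_n)\rho\ge1$. Then for the system (10), no order interval passes the test for any $P$ and any simplicial cone.*

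*Proof.* Otherwise (11) holds with $K=QR^n_+$. The matrices $Q^{-1}(I-PA)Q=I-(Q^{-1}P)AQ$ are then nonnegative and have spectral radius less than $1$ for all $A\in\mathcal A$. This contradicts Theorem 3.1(i). ∎

Every fixed $\rho\in(1/2,1)$ satisfies the hypothesis when $n$ is large.

**Remark 3.2.** A smooth example is obtained by taking $\varphi:R\to[-1,1]^n$ smooth, with period $\lambda$, and passing through all vertices of the cube. The same proof then excludes every order interval that contains an axis-parallel cube of side greater than $\lambda$.

**Remark 3.3.** In small dimensions $Q$ does help. Let $n=3$. For $Q=I$, nonnegativity forces $P_{ij}\le-\delta u_i$ for $j\ne i$, so $Pe\le(1-4\delta)u$. Hence $r(I-P)\ge1$ when $\rho\ge3/4$.

Now let $Q$ have the columns $(0,3,\eta)^T$ and $(\pm2,-1,\eta)^T$, and let $P=\omega Q^T$. The off-diagonal entries of $Q^TAQ$ are at most $-3+\eta^2+\delta(3+\eta)^2$, and $Q^TQ$ is positive definite. So for any $\rho<1$, sufficiently small $\eta,\omega>0$ give $I-PAQ\ge0$ on $\mathcal A$ and $r(I-PQ)<1$.

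## 4. Orderings by Polyhedral Cones

A simplicial cone has $n$ facets. We show that the range $\rho<1$ needs about twice as many. The upper bound uses the familiar description of a Lipschitz condition by a cone.

**Theorem 4.1.** *Let $n\ge2$, and let (2) hold with $\rho<1$. There are a cone $K$ with $2n-2$ facets and a diagonal matrix $P$, both depending only on $\Delta$, for which Algorithm 2.1 stops at an order interval that passes the test.*

*Proof.* Choose $w>0$ and $0<\gamma<1$ with $\Delta w\le\gamma w$. Put $\omega=(1-\gamma)/(1+\gamma)$ and

$$P=\operatorname{diag}(\omega,1,\dots,1),\qquad K=\{x:\ |x_j|/w_j\le x_1/w_1,\ j=2,\dots,n\}.$$

Let $h\in K$, $t=h_1/w_1$ and $h'=N(x+h)-Nx$. Then $|h|\le tw$, and (2) gives

$$|h'_j|\le\gamma tw_j\quad(j\ge2),\qquad h'_1\ge(1-\omega-\omega\gamma)tw_1=\gamma tw_1.$$

Hence $h'\in K$, and $N$ is isotone. Moreover $|Nx-Ny|\le(I-P+P\Delta)|x-y|$. So $N$ contracts the norm $\max_j|x_j|/w_j$ by the factor $1-\omega(1-\gamma)$, and Lemma 2.1 applies. ∎

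The lower bound rests on the following count of facets.

**Lemma 4.1.** *Let $n\ge3$, and let $V\subset R^n$ be a subspace of codimension at most $2$. Let $T\subset V$ be a bounded set defined by $m$ linear inequalities, all strict at $0$. Suppose there are $\kappa>0$ and vectors $a_i$ with $\|a_i\|_1\le1$ such that*

$$a_i^Th\ge\kappa\|h\|_1\quad\text{whenever }h\in T\text{ and the }i\text{th inequality is tight at }h. \tag{12}$$

*Then $m\ge2\kappa(n-2)^2$.*

*Proof.* Put $\gamma_k=\sum_i|(a_i)_k|$, so that $\sum_k\gamma_k\le m$. Number the coordinates so that $\gamma_1\le\dots\le\gamma_n$. Let $V_j$ consist of the vectors in $V$ supported on the first $j$ coordinates. Then $\dim V_j\ge j-2$.

Put $h^0=0$. Given $h^{j-1}$, write it as a convex combination of vertices of $T\cap V_j$. Choose $h^j$ at random among these vertices, with the coefficients as probabilities. Then $h^0,\dots,h^n$ is a martingale with mean $0$. Put

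$$Z_k=E|h^n_k|,\qquad Z=\sum_kZ_k.$$

Since $0$ is not a vertex of $T$, we have $Z>0$.

At least $j-2$ inequalities are tight at $h^j$. They remain tight at $h^n$, because each slack is a nonnegative martingale. For each of them, (12) gives

$$a_i^Th^j=E(a_i^Th^n\mid h^0,\dots,h^j)\ge\kappa\,E(\|h^n\|_1\mid h^0,\dots,h^j).$$

Hence $E\sum_i(a_i^Th^j)^+\ge\kappa(j-2)Z$. Each $a_i^Th^j$ has mean $0$, and $E|h^j_k|\le Z_k$ by Jensen's inequality. Therefore

$$2\kappa(j-2)Z\le E\sum_i|a_i^Th^j|\le\sum_{k\le j}\gamma_kZ_k,\qquad j=1,\dots,n. \tag{13}$$

In particular $\gamma_3>0$. By (13), the partial sums of the sequence $(\gamma_kZ_k)$ dominate those of $(0,0,2\kappa Z,\dots,2\kappa Z)$. Sum by parts against the nonincreasing weights $1/\max(\gamma_k,\gamma_3)$, and then use the Cauchy–Schwarz inequality. This gives

$$Z\ge\sum_k\frac{\gamma_kZ_k}{\max(\gamma_k,\gamma_3)}\ge2\kappa Z\sum_{k\ge3}\frac1{\gamma_k}\ge\frac{2\kappa Z(n-2)^2}{m}.$$

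Dividing by $Z$ completes the proof. ∎

**Theorem 4.2.** *Let $n\ge3$, $0<\rho<1$ and $\mu=\sqrt{1-\rho+\rho/n}$. Suppose that, for the system (10), some order interval passes the test for some $P$ and some cone $K$ with $m$ facets. Then*

$$m\ge\frac{2\rho(n-2)^2}{n}\cdot\frac{1-\mu}{1+2\mu}. \tag{14}$$

*Proof.* By Lemma 3.3, (11) holds. Write $K=\{x:c_i^Tx\ge0,\ i=1,\dots,m\}$. Scale each $c_i$ so that $p_i=P^Tc_i$ satisfies $\|p_i\|_1=1$.

If $x\in K$ and $c_i^Tx=0$, then (11) gives $p_i^TAx\le0$ for all $A\in\mathcal A$. Maximizing over $A$, we obtain

$$-p_i^Tx\ge\delta\|x\|_1\qquad(x\in K,\ c_i^Tx=0). \tag{15}$$

Take $z\in\operatorname{int}K$. The vector $v=P^{-1}z=\sum_{k\ge0}(I-P)^kz$ lies in $\operatorname{int}K$, and $p_i^Tv=c_i^Tz>0$. Scale it so that $\|v\|_1=1$.

We claim that

$$\delta\tau+\mu v\in K\qquad\text{whenever }\tau\in[-1,1]^n\text{ and }\tau^Tv=\mu. \tag{16}$$

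By convexity it suffices to treat a vertex $\tau$ of this slice of the cube. Such a vertex has at least $n-1$ entries equal to $\pm1$. Let $s$ be the least number for which $x=\delta\tau+sv\in K$. We must show $s\le\mu$, so assume $s>0$.

The point $x$ lies on some facet, say the $i$th. By (15), $\delta\|x\|_1\le-p_i^Tx\le\delta$. Hence

$$1\ge\|x\|_1\ge\tau^Tx\ge\delta(n-1)+s\mu=1-\mu^2+s\mu.$$

Thus $s\le\mu$, and (16) is proved.

Choose $\sigma\in\{-1,1\}^n$ with $\sigma^Tv=1$, and put $x^0=\mu v+\mu\delta\sigma$. Then

$$\|x^0\|_1\le2\mu,\qquad p_i^Tx^0\ge-\mu\delta. \tag{17}$$

Applying (16) with $\tau=\mu\sigma+h/\delta$, we get

$$x^0+h\in K\qquad\text{whenever }v^Th=0\text{ and }\|h\|_\infty\le\delta(1-\mu). \tag{18}$$

Moreover $c_i^Tx^0>0$ for every $i$. Indeed, if $c_i^Tx^0=0$, then (18) makes $c_i$ a multiple of $v$, which contradicts $v^Tx^0>0$.

Define

$$V=\Big\{h:\ v^Th=0,\ \sum_ic_i^Th=0\Big\},\qquad T=\{h\in V:\ c_i^T(x^0+h)\ge0,\ i=1,\dots,m\}.$$

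On $T$ the slacks are nonnegative and have constant sum, and the $c_i$ span $R^n$. So $T$ is bounded.

By (18), the functional $h\mapsto-\delta(1-\mu)\,c_i^Th/c_i^Tx^0$ is at most $\|h\|_\infty$ on $V$. By the Hahn–Banach theorem, it equals $b_i^Th$ on $V$ for some $b_i$ with $\|b_i\|_1\le1$.

Let the $i$th inequality be tight at $h\in T$. Then the definition of $b_i$, together with (15) and (17), gives

$$b_i^Th=\delta(1-\mu),\qquad -p_i^Th\ge\delta\|x^0+h\|_1+p_i^Tx^0\ge\delta(\|h\|_1-3\mu).$$

So (12) holds with

$$a_i=\frac{3\mu\,b_i-(1-\mu)\,p_i}{1+2\mu},\qquad \kappa=\delta\,\frac{1-\mu}{1+2\mu}.$$

Lemma 4.1 now gives (14). ∎

**Corollary 4.1.** *For $n\ge3$, let $m_n$ be the least integer such that every system (2) with $\rho<1$ has an order interval passing the test for some $P$ and some cone with at most $m_n$ facets. Then*

$$2n-6\sqrt n-8\le m_n\le2n-2.$$

*Proof.* The upper bound is Theorem 4.1. For the lower bound, let $\rho\to1$ in (14), so that $\mu\to n^{-1/2}$. Then use $(1-\mu)/(1+2\mu)\ge1-3\mu$ and $n-4\le(n-2)^2/n\le n$. ∎

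## References

[1] Li Qing-yang, Order interval test and iterative method for nonlinear systems, *J. Comput. Math.*, **2** (1984).

[2] R. E. Moore, A test for existence of solutions to nonlinear systems, *SIAM J. Numer. Anal.*, **14** (1977), 611–615.

[3] L. Qi, A note on the Moore test for nonlinear systems, *SIAM J. Numer. Anal.*, **19** (1982), 851–857.

[4] R. Krawczyk, Newton-Algorithmen zur Bestimmung von Nullstellen mit Fehlerschranken, *Computing*, **4** (1969), 187–201.

[5] J. Ortega, W. Rheinboldt, Iterative Solution of Nonlinear Equations in Several Variables, Academic Press, New York, 1970.

[6] A. Neumaier, Interval Methods for Systems of Equations, Cambridge University Press, 1990.

[7] I. Skalna, M. Hladík, On preconditioning and solving an extended class of interval parametric linear systems, arXiv:2004.09209.

[8] D. Efimov, T. Raïssi, S. Chebotarev, A. Zolghadri, Interval state observer for nonlinear time varying systems, *Automatica*, **49** (2013), 200–205.

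[9] S. M. Rump, A note on epsilon-inflation, *Reliable Computing*, **4** (1998), 371–375.

[10] A. Schinzel, An inequality for determinants with real entries, *Colloq. Math.*, **38** (1978), 319–321.

[11] A. Berman, R. J. Plemmons, Nonnegative Matrices in the Mathematical Sciences, Academic Press, New York, 1979.
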